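\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,parskip}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{No room at the top: a short proof of a non-existence theorem for discrete all-pay auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Rasooly and Gavidia-Calderon (2020) study an all-pay auction in which risk-neutral bidders draw independent, uniform private values from $\{0,\delta,\dots,x\delta\}$ and must bid on the same grid. They show that, if $x\ge 10$, it has no symmetric pure-strategy equilibrium for any number $n\ge2$ of bidders, whether ties are broken fairly or lost by everyone. Their proof works through eleven cases. We give a self-contained proof of about a page that treats both tie-breaking rules at once and uses three one-step deviations around the highest bid. The proof needs only $x\ge 9$, and it dispenses with their restriction to undominated strategies. An example with two bidders and fair tie-breaking shows that the statement fails at $x=8$.

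\medskip
\noindent\textsc{Keywords:} All-Pay Auction, Discrete Bids, Pure Strategies, Non-Existence

\noindent\textsc{JEL Codes:} C62, C72, D44
\end{abstract}

\section{Introduction}

With a continuum of uniformly distributed values and a continuum of bids, the all-pay auction has a familiar symmetric equilibrium in pure strategies. Rasooly and Gavidia-Calderon (2020, Proposition 4) discovered that it has no such equilibrium once values and bids are confined to a common grid $\{0,\delta,\dots,x\delta\}$ with $x\ge10$. This is so for any number of bidders, and whether ties are broken fairly or lost by everyone. Since the conclusion is so insensitive to these details, it is natural to ask: is there a single reason behind it?

The original proof, which is the only one we know of, proceeds case by case. It separates the two tie-breaking rules, divides each according to the number of bidders, and for small numbers of bidders lists the possible endings of the bidding function. Eleven cases result. Along the way, it needs lemmas on dominated bids and on jumps, a bound on a ratio of logarithms, and a closed form for a binomial sum, which must then be shown to fall with the number of bidders. Later work by Rasooly (2021) invokes the theorem to show that level-$k$ bidding cycles.\footnote{That paper also shows that the symmetric equilibrium, allowing for mixing, is unique when ties are lost by everyone. For discrete all-pay auctions with two bidders and complete information, see Dziubi\'nski and Jahn (2023). For computational questions about discrete first-price auctions, see Filos-Ratsikas et al.\ (2024). We use none of these results.}

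In this paper, we replace the enumeration with one chain of inequalities. Suppose that there are $n$ bidders and that $k$ types submit the highest bid. Since the highest type does not want to bid one step more, we find that $k(n-1)\le2$. Since she does not want to bid one step less, the next bid down must be in use. Finally, the highest type who uses that bid must not want to step up. These requirements turn out to be incompatible.

The idea of examining the top of the bidding function is due to Rasooly and Gavidia-Calderon, and each of our deviations appears somewhere in their proof.\footnote{So does a form of Bernoulli's inequality, which they use to compare winning probabilities across different numbers of bidders.} The saving comes from three changes. First, we bound the product $k(n-1)$ at the outset, which disposes of large pools and of large numbers of bidders together. Second, we replace exact tie probabilities with the observation that a tied bidder loses at least half the time. Third, we settle the two-bidder auction by noting that a certain integer would have to lie strictly between $2$ and $3$.

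Section \ref{model} sets out the model and Section \ref{allpay} gives the non-existence result. Section \ref{scope}, on which that result does not depend, considers smaller grids and other tie-breaking rules. Section \ref{conclusion} concludes.

\section{The model}\label{model}

One object is offered to $n\ge2$ risk-neutral bidders. Each privately learns her value (or `type'), drawn independently and uniformly from $\mathbb{X}=\{0,\delta,\dots,x\delta\}$, where $\delta>0$ and $x$ is a positive integer. She then submits a bid in $\mathbb{X}$ and pays it whatever the outcome. Measuring money in units of $\delta$, we take $\delta=1$. We write $S=x+1$ for the number of types.

A bid that exceeds all others wins, and a bid that is exceeded loses. Following the original paper, we consider two rules for when several bidders share the highest bid. In the \textit{model with ties}, one of them is drawn uniformly at random as the winner. In the \textit{model without ties}, they all lose.

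Suppose that all of a bidder's rivals use the bidding function $\beta\colon\mathbb{X}\to\mathbb{X}$. Let $M$ be the highest of their bids, and let $L(b)$ be the probability that she \textit{loses} if she bids $b$. With value $v$, her expected payoff is $v-[b+vL(b)]$. Thus, $\beta$ is a symmetric pure-strategy equilibrium (SE) precisely when, for every $v\in\mathbb{X}$,
\[
\beta(v)\ \text{ minimises }\ b+vL(b)\ \text{ over } b\in\mathbb{X}.
\]
We do not require $\beta$ to be undominated. Under either rule, a tied bidder loses with probability between $1/2$ and $1$, so
\begin{equation}\label{half}
\tfrac12\bigl[\Prob(M\ge b)+\Prob(M>b)\bigr]\;\le\;L(b)\;\le\;\Prob(M\ge b).
\end{equation}

\section{The all-pay auction}\label{allpay}

We start with three lemmas, each of which holds under both tie-breaking rules.\footnote{Complete proofs appear in the appendix.} The first is the standard revealed-preference fact (compare Myerson, 1981, and Lemma 9 of the original paper).

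\begin{lemma}[Monotonicity]\label{mono}
Every SE is weakly increasing.
\end{lemma}

Given an SE $\beta$, the highest bid in use is therefore $B=\beta(x)$. Let $k$ be the number of types who submit it; these are the types above $x-k$. Let $p=\Prob(M=B)$ be the probability that some rival submits it. If $p$ were large, the highest type would gladly pay one more unit to escape a tie. This gives the following bound.

\begin{lemma}[Little pooling]\label{pool}
If $x\ge9$, then in any SE we have $L(B)\le 1/x$, $k(n-1)\le2$ and $p\le2/S$.
\end{lemma}

Ties at $B$ are thus so rare that the chance of winning them is worth less than one unit, even to the highest type. If she pays $B$ rather than $B-1$, some other type must be bidding $B-1$. The last unit of her bid then buys enough probability to attract her, but too little to tempt that other type.

\begin{lemma}[The last step]\label{step}
If $x\ge9$, then in any SE we have $\beta(x-k)=B-1$, and $d=L(B-1)-L(B)$ satisfies
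\[
\frac1x\le d\le\frac1{x-k}.
\]
\end{lemma}

We can now state the result, which contains Proposition 4 of Rasooly and Gavidia-Calderon (2020).

\begin{proposition}\label{main}
Let $x\ge9$ and $n\ge2$. The all-pay auction with uniform values has no SE, either in the model with ties or in the model without ties.
\end{proposition}

To see why, note that Lemma \ref{pool} leaves only $n=2$ and $n=3$. With two bidders, losing probabilities come in multiples of $1/(2S)$, and the interval in Lemma \ref{step} contains no such multiple. With three, type $x-1$ bids $B-1$ and loses with probability at least $5/(2S)$. That is too often, given that two more units would guarantee her the object.

\section{Smaller grids and other tie-breaking rules}\label{scope}

One might suspect that the bound $x\ge9$ reflects the crudeness of our estimates. In fact, it cannot be lowered.\footnote{The computations in Table 1 of Rasooly and Gavidia-Calderon (2020) already report that the following game has a pure equilibrium. The table does not record whether it is symmetric.}

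\begin{proposition}\label{sharp}
Let $x=8$ and $n=2$. In the model with ties,
\[
(\beta(0),\dots,\beta(8))=(0,0,0,0,1,1,2,3,3)
\]
is an SE, and $\beta$ is not weakly dominated.
\end{proposition}

In this example, $k=2$ and $d=3/(2S)=1/(x-2)$. The interval in Lemma \ref{step} has become just wide enough to reach a multiple of $1/(2S)$.

One might also suspect that the appeal to multiples of $1/(2S)$ confines the result to our two particular rules. However, a few more lines cover the following wider class.

\begin{proposition}\label{general}
Let $x\ge9$ and $n\ge2$. Suppose that a bidder who shares the highest bid with $j\ge1$ rivals wins with a probability $\tau_j\in[0,1/2]$ that depends only on $j$. Then the all-pay auction with uniform values has no SE.
\end{proposition}

Since there is only one object, the condition $\tau_j\le1/2$ is automatic when tied bidders are treated alike.

\section{Concluding remarks}\label{conclusion}

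We have traced the non-existence theorem to the incentives of two types: the highest type, and the highest type who bids less than she does. Apart from monotonicity, nothing needs to be known about the rest of the bidding function. This explains why the exclusion of dominated strategies can be dropped.

The argument does rely on uniform values and on a common grid for values and bids. It also says nothing about asymmetric pure equilibria. The original paper conjectures that these, too, often fail to exist on large grids, and it would be interesting to know whether a bound on pooling at the top helps with that question.

\section*{References}

Dziubi\'nski, M. and Jahn, K. (2023). Discrete two player all-pay auction with complete information. \textit{Proceedings of the Thirty-Second International Joint Conference on Artificial Intelligence}, 2659--2666.

Filos-Ratsikas, A., Giannakopoulos, Y., Hollender, A. and Kokkalis, C. (2024). On the computation of equilibria in discrete first-price auctions. arXiv:2402.12068.

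Myerson, R. B. (1981). Optimal auction design. \textit{Mathematics of Operations Research}, 6(1):58--73.

Rasooly, I. (2021). Going\dots\ going\dots\ wrong: a test of the level-$k$ (and cognitive hierarchy) models of bidding behaviour. arXiv:2111.05686.

Rasooly, I. and Gavidia-Calderon, C. (2020). The importance of being discrete: on the (in-)accuracy of continuous approximations in auction theory. arXiv:2006.03016.

\clearpage
\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{mono}]
Let $v<v'$ and $D=L(\beta(v))-L(\beta(v'))$. Neither type gains by copying the other, so $vD\le\beta(v')-\beta(v)\le v'D$. Hence $D\ge0$, and so $\beta(v')\ge\beta(v)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{pool}]
By (\ref{half}), $L(B)\ge p/2>0$. Type $x$ weakly prefers $B$ to $0$, so $B<B+xL(B)\le xL(0)\le x$. The bid $B+1$ is therefore permitted, and it never loses. Since type $x$ does not gain from it, $L(B)\le1/x$. Hence $p\le2/x$.

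Put $m=k(n-1)$. By Bernoulli's inequality,
\[
1-p=\Bigl(1-\frac kS\Bigr)^{n-1}\le\Bigl(1+\frac kS\Bigr)^{-(n-1)}\le\frac{S}{S+m}.
\]
If $m\ge3$, this gives $p\ge3/(x+4)$, which exceeds $2/x$ because $x>8$. So $m\le2$, and the union bound gives $p\le m/S\le2/S$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{step}]
Since $k\le2$, some type bids less than $B$, so the bid $B-1$ is permitted. Type $x$ does not gain from it, so $d\ge1/x$. If no type bid $B-1$, then (\ref{half}) and Lemma \ref{pool} would give $d\le p-p/2\le1/S<1/x$. Thus some type bids $B-1$, and by monotonicity type $x-k$ does. Since she does not gain by bidding $B$, we have $d\le1/(x-k)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
Suppose that there is an SE. By Lemma \ref{pool}, either $n=2$ and $k\le2$, or $n=3$ and $k=1$.

If $n=2$, every $L(b)$ is a multiple of $1/(2S)$, so $2Sd$ is an integer. This is impossible, since Lemma \ref{step} and $x>8$ give
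\begin{equation}\label{window}
2<\frac{2S}{x}\le 2Sd\le\frac{2S}{x-2}<3.
\end{equation}

If $n=3$, Lemmas \ref{pool} and \ref{step} give $L(B-1)=L(B)+d\le2/(x-1)\le5/(2S)$, where the last step uses $x\ge9$. But types $x-1$ and $x$ bid $B-1$ and $B$, so (\ref{half}) yields the contradiction
\[
2L(B-1)\ge\Bigl[1-\Bigl(1-\frac2S\Bigr)^2\Bigr]+\Bigl[1-\Bigl(1-\frac1S\Bigr)^2\Bigr]=\frac6S-\frac5{S^2}>\frac5S.\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{scope}}

\begin{proof}[Proof of Proposition \ref{sharp}]
Against $\beta$, the bids $0,1,2,3,4$ win with probabilities $\frac4{18},\frac{10}{18},\frac{13}{18},\frac{16}{18},1$. Successive units of bid therefore buy the weakly decreasing increments $\frac13,\frac16,\frac16,\frac19,0,\dots$, and it is optimal for type $v$ to keep buying while $v$ times the increment exceeds $1$. So a bid of $0$ is optimal for $v\le3$, a bid of $1$ for $3\le v\le6$, a bid of $2$ for $v=6$, and a bid of $3$ for $6\le v\le8$, with no other optimal bids. Hence $\beta$ is an SE.

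Any strategy, pure or mixed, that weakly dominates $\beta$ must also be a best response to $\beta$. It can thus differ from $\beta$ only by having type $3$ bid $1$, or type $6$ bid $1$ or $3$. Consider a rival who bids $1$ or $8$ with equal probability. Against her, these changes lower the payoff of type $3$ from $0$ to $-1/4$, and that of type $6$ from $1$ to $1/2$ or $0$. So no strategy weakly dominates $\beta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{general}]
Inequality (\ref{half}) still holds. It is the only property of the tie-breaking rule used in the three lemmas, in the chain (\ref{window}) and in the case $n=3$. It remains to rule out an SE when $n=2$.

Write $\tau=\tau_1$, and let $\ell\ge1$ be the number of types who bid $B-1$. Then $SL(B)=(1-\tau)k$ and $Sd=\tau k+(1-\tau)\ell$, while $1<Sd<3/2$ by (\ref{window}). If $\ell\ge2$, then $Sd\ge2-\tau\ge3/2$; and if $k=\ell=1$, then $Sd=1$. So $\ell=1$ and $k=2$. Lemmas \ref{pool} and \ref{step} now give the contradiction
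\[
4=2Sd+SL(B)\le\frac{2S}{x-2}+\frac Sx=3+\frac6{x-2}+\frac1x\le3+\frac67+\frac19<4.\qedhere
\]
\end{proof}

\end{document}
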